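# Exact Minimax Accuracy and a Central Limit Theorem for Additive Functional Gradients with Independent Scores

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the gradient field of a functional additive regression when each of $n$ predictor curves is recorded with noise at about $m\ge n^\alpha$ points, for some $\alpha>0$. The curves are twice differentiable, their principal component scores are independent with smooth densities and distinct variances, and moment conditions hold. The component functions have bounded second or third derivatives, with bounds that decay sufficiently fast along the components. We determine the minimax error of the gradient field, uniformly over a Hilbert cube of predictor functions, including its asymptotic constant. For equispaced measurements, one formula covers every $\alpha$, including the transition at which measurement error begins to matter. The upper bound allows non-Gaussian data. The matching lower bound is for Gaussian errors and, below the transition, Gaussian predictors. Under third order smoothness, we also prove a central limit theorem in $L^2$ for the whole gradient at the rate $n^{-2/7}$. It requires only of order $n^{2/7}$ equispaced measurements per curve, and in the Gaussian case this order is necessary for the rate.

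*Some key words:* Deconvolution; Exact Constant; Functional Data Analysis; Gradient Field; Optimal Recovery; Principal Component.

## 1. INTRODUCTION

When a scalar response $Y$ depends on a random curve $X$, the gradient of $x\mapsto E(Y\mid X=x)$ identifies the change in the shape of $x$ that raises the response fastest. For example, it shows which changes in an early fertility trajectory go with greater lifetime reproduction. Such gradients are usually inspected at many curves at once, and each gradient is itself a function. One therefore wants error bounds for the entire field, and limit laws for the entire gradient.

Müller & Yao (2010) estimate gradients in the functional additive model of Müller & Yao (2008). Their Theorem 1 assumes independent scores and at least of order $n^\alpha$ measurements per curve, with $\alpha>5/7$. It gives asymptotic normality for the derivative of one component function. Under a further summability condition, it also gives consistency of the gradient at one fixed curve.

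Later work on additive regression with estimated scores includes Zhu et al. (2014), Han et al. (2018) and Jeon & Van Bever (2022), where the score errors are handled as small perturbations. Han & Park (2018) treat additive models with a fixed error law. Functional derivatives without additivity are studied by Hall et al. (2009) and Ferraty & Nagy (2022). For discretely observed curves, Yan & Yao (2026a,b) obtain minimax rates for linear regression and principal components. Exact constants under uniform loss originate with Korostelev (1993) and Donoho (1994). They were extended to random designs by Bertin (2004a) and Gaïffas (2007), and to additive models of fixed dimension by Bertin (2004b). These exact results concern covariates observed without error.

We strengthen both conclusions of the theorem of Müller & Yao (2010). Consistency at one curve becomes an exact minimax theorem for the gradient field, for every $\alpha>0$ when measurements are equispaced. The limit law for one component becomes a limit law in $L^2$, in which the noise variance replaces the larger variance of $Y$ given one score. For this law, the sampling exponent falls from $5/7$ to $2/7$, which cannot be lowered for Gaussian data.

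These results use a new estimator. We retain independent scores, and additionally require smooth score densities, more moments of $\|X\|$, regression errors independent of $X$, and bounds on the lower derivatives of the components. The exact constant and the limit in $L^2$ also need a decay condition on the components. Tuning parameters depend on the constants in these assumptions, and we do not address adaptation.

## 2. ADDITIVE GRADIENT FIELDS

### 2.1. Preliminary considerations

Write $\|\cdot\|$ for the $L^2$ norm on $[0,1]$ or on the real line. Let $X=\mu+\sum_k\xi_k\phi_k$ be the Karhunen–Loève expansion on $[0,1]$, with eigenvalues $\lambda_k$. Sums run over the finitely or infinitely many $k$ with $\lambda_k>0$. Put $\xi_{xk}=\langle x-\mu,\phi_k\rangle$. The data are

$$U_{ij}=X_i(t_{ij})+\varepsilon_{ij},\qquad Y_i=\Omega(X_i)+e_i,\qquad \Omega(x)=a_0+\sum_kf_k(\xi_{xk}),$$

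for $i=1,\dots,n$, where $\operatorname{var}\varepsilon_{ij}=\sigma^2$ and $\operatorname{var}e_i=\sigma_e^2$. The time points have spacings of order $1/m$. We call the design regular if $t_{ij}=j/m$ for $j=1,\dots,m$.

Fix $s\in\{2,3\}$ and $A>0$. Let $\mathcal F=\prod_k\mathcal F_k$, where

$$\mathcal F_k=\{f:\ f(0)=0,\ |f^{(j)}(0)|\le AL_k\ (0<j<s),\ \|f^{(s)}\|_\infty\le L_k\},\qquad \sum_kL_k^2<\infty .$$

A bound on the $s$th derivative always means a Lipschitz bound on the preceding one. The case $s=2$ corresponds to the Lipschitz condition of Müller & Yao (2010), and $s=3$ to the smoothness in their limit law.

The gradient is $\nabla\Omega(x)=\sum_kf_k'(\xi_{xk})\phi_k$. Choose nondegenerate closed intervals $I_k$, symmetric about zero, with $\sum_k|I_k|^2<\infty$, and let $\mathcal X=\{\mu+\sum_kz_k\phi_k:z_k\in I_k\}$. The loss of an estimated field $\hat g$ is

$$\mathcal L(\hat g)=\sup_{x\in\mathcal X}\|\hat g(x)-\nabla\Omega(x)\|.$$

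This is the operator norm error of the functional derivative, maximized over $\mathcal X$. We write $p_k$ for the density of $\xi_k$ and $q_k=\min_{I_k}p_k$.

### 2.2. Recovery of a derivative from a blurred function

Measurement error blurs each score on the scale $\tau=\sigma m^{-1/2}$. Let $\gamma_\nu$ be the $N(0,\nu^2)$ density, with $\gamma_0$ the unit mass at zero, and define

$$C_s(\nu)=\sup\{\psi'(0):\ \psi\text{ has compact support},\ \|\psi^{(s)}\|_\infty\le1,\ \|\psi*\gamma_\nu\|\le1\}.$$

For $\nu=0$, this is an optimal recovery problem of the kind used by Donoho (1994). The minimax error will turn out to be

$$R_n=\Big(\sum_kr_{nk}^2\Big)^{1/2},\quad r_{nk}=L_k(h_k^*)^{s-1}C_s(\tau/h_k^*),\quad h_k^*=\Big\{\frac{2\sigma_e^2\log n}{(2s+1)nq_kL_k^2}\Big\}^{1/(2s+1)}.\tag{1}$$

The sampling regime is described by $\nu_n=\tau/d$, where $d=(\log n/n)^{1/(2s+1)}$.

A kernel will mean a real Schwartz function $\kappa$ whose Fourier transform $\hat\kappa(\omega)=\int\kappa(u)e^{-i\omega u}du$ has compact support. We call this support its spectrum. The operator $D_\nu$ multiplies $\hat\kappa$ by $\exp(\nu^2\omega^2/2)$, so that $(D_\nu\kappa)*\gamma_\nu=\kappa$. Let $\mathcal K$ be the set of kernels with $\int u^l\kappa(u)du=\delta_{l1}$ for $0\le l<s$, and put

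$$b(\kappa)=\sup\Big\{\Big|\psi'(0)-\int\kappa\psi\Big|:\ \|\psi^{(s)}\|_\infty\le1\Big\}.$$

## 3. ESTIMATION AND ASYMPTOTICS

The nondecreasing sequence $\Lambda_k\ge k$, defined in the Appendix, bounds the inverse eigenvalue gap, $1/q_k$ and a Sobolev norm of $p_k$. Set

$$\rho=\max(n^{-1/(2s+1)},m^{-1/2}),\qquad K=\max\{k:\Lambda_k\le\rho^{-1/5}\},\qquad J=\lfloor\log\log n\rfloor.$$

On each curve, reserve every $\lceil\log n\rceil$th measurement. Let $\check X_i$ be the piecewise linear interpolant of the reserved measurements, and $\hat X_i=\sum_jU_{ij}B_{ij}$ that of the others. Both are extended linearly to the endpoints.

The first $n_0=\lceil n/\log n\rceil$ subjects form a pilot sample. From them, compute the mean $\hat\mu$ of the $\hat X_i$ and the variance estimator $\hat\sigma^2$ of Gasser et al. (1986). The latter averages the squared differences between each interior measurement and the linear interpolant of its two neighbours, each divided by the sum of its three squared coefficients. Let $\hat G$ be the pilot average of

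$$(\hat X_i-\hat\mu)\otimes(\hat X_i-\hat\mu)-\hat\sigma^2\sum_jB_{ij}\otimes B_{ij},$$

with ordered orthonormal eigenfunctions $\hat\phi_k$. For every subject, define

$$\hat\xi_{ik}=\langle\hat X_i-\hat\mu,\hat\phi_k\rangle,\qquad \hat\tau_{ik}^2=\hat\sigma^2\sum_j\langle B_{ij},\hat\phi_k\rangle^2,\qquad \check\xi_{ik}=[\langle\check X_i-\hat\mu,\hat\phi_k\rangle],$$

where $[\cdot]$ denotes clipping to the interval from $-J$ to $J$.

Choose $\check f_j\in\mathcal F_j$, for $j\le\min(J,K)$, to minimize the pilot sample variance of $Y_i-\sum_j\check f_j(\check\xi_{ij})$, and set the other $\check f_j$ to zero. The working responses are $Y_{ik}=Y_i-\sum_{j\ne k}\check f_j(\check\xi_{ij})$. Removing the other components in this way follows Linton (1997) and Horowitz & Mammen (2004).

For component $k$, take a bandwidth $h_k$ and kernels $\kappa_0,\dots,\kappa_{s-1}$ with $\int u^l\kappa_j=\delta_{jl}$ for $0\le l<s$. For any kernel $\kappa$, put

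$$\kappa^*_{ik}(z)=h_k^{-1}(D_{\hat\tau_{ik}/h_k}\kappa)\{(\hat\xi_{ik}-z)/h_k\}.$$

Let $T_j(z)$ and $S_{jl}(z)$ be the averages over $i>n_0$ of $(\kappa_j)^*_{ik}(z)Y_{ik}$ and $(u^l\kappa_j)^*_{ik}(z)$, respectively. With coordinates numbered from zero, the estimators are

$$\hat f_k'(z)=h_k^{-1}\{S(z)^{-1}T(z)\}_1,\qquad \hat g(x)=\sum_{k\le K}\hat f_k'(\langle x-\hat\mu,\hat\phi_k\rangle)\hat\phi_k,\tag{2}$$

where $\hat f_k'(z)=0$ if $S(z)$ is singular. This construction uses the deconvolution ideas of Fan & Truong (1993) and Delaigle et al. (2009). Deconvolution with a vanishing error variance was studied by Fan (1992) and Delaigle (2008). Gaussian deconvolution suffices here because each score error averages many measurement errors.

The default tuning uses fixed kernels with spectra in $[-1,1]$ and

$$h_k=C_0\Lambda_k^2\bar h,\qquad \bar h=d+\tau\{\log(e+\nu_n)\}^{-1/2},$$

where $C_0$ is the design constant in Lemma 2.

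**THEOREM 1.** *Assume (C1)–(C3) in the Appendix.*

*(a) With the default tuning, $\sup_{\mathcal F}\operatorname{pr}\{\mathcal L(\hat g)>\delta\}\to0$ for every $\delta>0$.*

*Assume in addition the decay condition (C4). Suppose that either $\nu_n\to0$, or the design is regular and $\nu_n$ has a limit in $(0,\infty]$. Let $0<\delta<1$.*

*(b) After a change in the tuning of finitely many components,*

$$\sup_{\mathcal F}\operatorname{pr}\{\mathcal L(\hat g)>(1+\delta)R_n\}\to0 .$$

*(c) Let $e_i$ and $\varepsilon_{ij}$ be Gaussian, and if $\nu_n\to\infty$ let $X$ be Gaussian as well. Then*

$$\inf_{\tilde g}\sup_{\mathcal F}\operatorname{pr}\{\mathcal L(\tilde g)\ge(1-\delta)R_n\}\to1 .$$

*The infimum is over all estimators, including those that are not additive or that use the law of $X$.*

Part (b) gives a simultaneous confidence region for the whole field. Part (c) shows that its radius cannot be reduced below $R_n$ by any fixed factor. The next result concerns the distribution of the error.

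**THEOREM 2.** *Let $s=3$, assume (C1)–(C4), and fix $x\in\mathcal X$.*

*(a) Let each $f_k'''$ be continuous near $\xi_{xk}$. Suppose that $\tau n^{1/7}\to\nu\in[0,\infty)$, with a regular design if $\nu>0$. Use the same kernels for all $k$, and $h_k=c_kn^{-1/7}$, where $c_k/\Lambda_k^2$ is bounded away from zero and infinity. Then*

$$n^{2/7}\{\hat g(x)-\nabla\Omega(x)\}\xrightarrow{D}\sum_kN_k\phi_k\quad\text{in }L^2[0,1],$$

*where the $N_k$ are independent and*

$$N_k\sim N\Big\{\frac{c_k^2f_k'''(\xi_{xk})}{6}\int u^3\kappa_1(u)du,\ \ \frac{\sigma_e^2\|D_{\nu/c_k}\kappa_1\|^2}{c_k^3\,p_k(\xi_{xk})}\Big\}.$$

*With the signs of $\hat\phi_k$ and $\phi_k$ aligned, $n^{2/7}\{\hat f_k'(\xi_{xk})-f_k'(\xi_{xk})\}$ also converges in distribution to $N_k$.*

*(b) Let the design be regular with $m=o(n^{2/7})$, and let $X$ and both errors be Gaussian. Then, for every $C>0$,*

$$\liminf_n\inf_{\tilde g}\sup_{\mathcal F}\operatorname{pr}\{n^{2/7}\|\tilde g(x)-\nabla\Omega(x)\|>C\}\ge1/2 .$$

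## 4. ILLUSTRATIONS

Under (C4), formula (1) simplifies away from the transition, by Lemma 1 and the domination bound (12) below. If $\nu_n\to0$, then

$$R_n\sim C_s(0)\Big\{\frac{2\sigma_e^2\log n}{(2s+1)n}\Big\}^{\frac{s-1}{2s+1}}\Big(\sum_kL_k^{\frac6{2s+1}}q_k^{-\frac{2s-2}{2s+1}}\Big)^{1/2}.$$

Discrete noisy observation and unknown eigenfunctions then have no cost, even in the constant. If instead $m\asymp n^\alpha$ with $\alpha<2/(2s+1)$, then

$$R_n\sim F_{s-1}\Big(\sum_kL_k^2\Big)^{1/2}\Big[\frac{\sigma^2}{\{1-(s+1/2)\alpha\}\,m\log n}\Big]^{(s-1)/2},$$

where $F_1=\pi/2$ and $F_2=\pi^2/8$ are Favard's constants. At $m\asymp(n/\log n)^{2/(2s+1)}$, the function $C_s$ links these two expressions.

To compare Theorem 2 with the earlier limit law, take the equivalent kernel of a local quadratic derivative estimator. Multiply its Fourier transform by a smooth even cutoff with values in $[0,1]$ that equals one near zero. The result lies in $\mathcal K$, has the same third moment, and has no larger $L^2$ norm. For $\nu=0$ and the same bandwidth, the bias is therefore unchanged, while $\operatorname{var}(Y\mid\xi_k)$ is replaced by $\sigma_e^2$. In the Gaussian simulation models of Müller & Yao (2010), $\sigma_e^2=0.1$. The two conditional variances are $0.18$ and $1.38$ in their quadratic model, and $0.7$ and $38.5$ in their cubic model.

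For an example of infinite rank, let $X$ be Gaussian with trigonometric eigenfunctions and $\lambda_k=k^{-6}$. Give $I_k$ the half-width $c\{\lambda_k\log(k+1)\}^{1/2}$. Then $\operatorname{pr}(X\in\mathcal X)\to1$ as $c\to\infty$. For fixed $c$, the $\Lambda_k$ grow polynomially, so (C4) asks for polynomial decay of $L_k$.

We do not claim that the exponent in (C4) is the best possible, but some such condition is needed. Take Gaussian data with $\lambda_k=e^{-k}$, half-widths $\lambda_k^{1/2}$ and $L_k=1/k$. Then $R_n$ is polynomially small. However, for $k=\lceil\log n\rceil$, the alternatives $f_k(z)=\pm AL_kz$ have Kullback–Leibler divergence at most $2nA^2L_k^2\lambda_k/\sigma_e^2\to0$. An error of order $1/\log n$ is thus unavoidable.

## APPENDIX

### A1. Notation and assumptions

**(C1)** The constants $L_k$ are positive, $\sum_kL_k^2<\infty$, and $f_k\in\mathcal F_k$.

**(C2)** The paths of $X$ lie in the Sobolev space $H^2$, with $E\|X\|_{H^2}^4<\infty$ and $E\|X\|^{4s}<\infty$. The positive eigenvalues are distinct and the scores are independent. For every $k$, $q_k>0$ and

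$$\|p_k\|_*=\sum_{j=0}^s\|(1+|z|)^{2s}p_k^{(j)}\|<\infty.$$

The $X_i$, $e_i$ and $\varepsilon_{ij}$ are mutually independent, and identically distributed within each of the three families. Both errors have mean zero, positive variance and finite fourth moment.

**(C3)** The time points are nonrandom and may differ between subjects. For fixed $c,C>0$, adjacent points are between $c/m$ and $C/m$ apart, and the extreme points are within $C/m$ of the endpoints. For some $\alpha>0$, $m\ge n^\alpha$.

Any design with mesh $O(1/m)$ can be thinned to meet the spacing condition. Fix a nondecreasing sequence with

$$\Lambda_k\ge\max\{k,\ (\lambda_k-\lambda_{k+1})^{-1},\ q_k^{-1},\ \|p_k\|_*\}.$$

**(C4)** $L_k=O(\Lambda_k^{-4s})$.

Write $\ell=\log n$, and let $I_k^+$ be the $\rho$-neighbourhood of $I_k$. The symbol $\lesssim$ hides constants, and $\tilde O$ also hides powers of $\ell$. Unless $k$ is said to be fixed, bounds are uniform over $\mathcal F$, subjects, $k\le K$ and $z\in I_k^+$. "With high probability" means with probability tending to one uniformly over $\mathcal F$. By (C3), $\rho$ is polynomially small in $n$. The assumptions are invariant under sign changes of $\phi_k$, so we take $\langle\hat\phi_k,\phi_k\rangle\ge0$.

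Sobolev embedding gives

$$\sup_v(1+|v|)^{2s}\{p_k(v)+|p_k'(v)|\}\lesssim\Lambda_k .\tag{3}$$

Hence $p_k\ge\{1-o(1)\}q_k$ on $I_k^+$. The identity $\phi_k=E(\xi_kX)/\lambda_k$ gives $\|\phi_k\|_{H^2}\lesssim\Lambda_k^{1/2}$. By the Cauchy–Schwarz inequality, $\sum_k|f_k(\xi_k)|\lesssim(1+\|X-\mu\|)^s$, so $EY^4\lesssim1$.

Throughout, $\chi$ is a smooth even function with values in $[0,1]$, equal to one near zero and supported in $[-1/8,1/8]$. Kernels with the moments required in Section 3 are given by $\hat\kappa_j(\omega)=(-i\omega)^j\chi(\omega)/j!$.

### A2. Auxiliary results

We use the Bohr–Favard inequality in the form of Hörmander (1954): if $\psi$ is bounded and its distributional Fourier transform vanishes on $(-1,1)$, then $\|\psi\|_\infty\le F_r\|\psi^{(r)}\|_\infty$ for $r=1,2$.

Define the Euler spline $\mathcal E$ by $\mathcal E(0)=0$, $\mathcal E(u+\pi)=-\mathcal E(u)$, and

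$$\mathcal E'(u)=F_{s-1}-|u|^{s-1}/(s-1)\qquad(|u|\le\pi/2).$$

Then $\|\mathcal E^{(s)}\|_\infty=1$, and every odd power of $\mathcal E$ has mean zero over a period. Let $\varphi$ be an even kernel with spectrum in $[-1,1]$ and $\varphi(0)=\|\varphi\|_\infty=1$.

**LEMMA 1.** *The following statements hold.*

*(i) $C_s(\nu)=\inf_{\kappa\in\mathcal K}\{b(\kappa)+\|D_\nu\kappa\|\}$.*

*(ii) The function $C_s$ is positive, continuous and nondecreasing, and $C_s(c\nu)\le c^{s-1}C_s(\nu)$ for $c\ge1$.*

*(iii) For each $\delta>0$, some $\kappa\in\mathcal K$ with spectrum in $[-1,1]$ has $b(\kappa)\le F_{s-1}+\delta$.*

*(iv) $C_s(\nu)\sim F_{s-1}[\nu^2/\{(2s+1)\log\nu\}]^{(s-1)/2}$ as $\nu\to\infty$.*

*Proof.* (i) Since $\int\kappa\psi=\int(D_\nu\kappa)(\psi*\gamma_\nu)$, the infimum bounds $\psi'(0)$ for every $\psi$ satisfying the two norm constraints, whether or not it has compact support.

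For the converse, fix $\bar\kappa\in\mathcal K$ with spectrum in $[-1/2,1/2]$. Taylor's formula gives $Q\in L^1$ such that $\psi'(0)-\int\bar\kappa\psi=\int Q\psi^{(s)}$. For any kernel $V$, the kernel $\kappa_V=\bar\kappa+(-1)^sV^{(s)}$ lies in $\mathcal K$, and $b(\kappa_V)=\|Q-V\|_1$.

The number $c_*=\inf_V(\|Q-V\|_1+\|D_\nu\kappa_V\|)$ is a distance to a subspace of $L^1\oplus L^2$. By the Hahn–Banach theorem, there are $g_1,g_2$ with $\|g_1\|_\infty\le1$ and $\|g_2\|\le1$ such that, for all $V$,

$$\int Qg_1+\int(D_\nu\bar\kappa)g_2=c_*,\qquad \int Vg_1=(-1)^s\int(D_\nu V)^{(s)}g_2 .$$

Kernels are dense in the Schwartz space, so the second identity gives $g_2^{(s)}=g_1*\gamma_\nu$. Convolution with $\gamma_\nu$ is a bijection on polynomials of degree below $s$. We can therefore choose $\psi$ with $\psi^{(s)}=g_1$ and $\psi*\gamma_\nu=g_2$. The first identity then gives $\psi'(0)=c_*$.

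Take $\hat\kappa_0=\chi$. Taylor's formula bounds $\psi-\psi*\kappa_0$, and $\psi*\kappa_0=g_2*D_\nu\kappa_0$ is bounded. Thus $\psi$ is bounded, and by interpolation so are its intermediate derivatives. For $\psi_N=\psi\chi(\cdot/N)$,

$$\|\psi_N^{(s)}\|_\infty\le1+O(N^{-1}),\qquad \|\psi_N*\gamma_\nu-\chi(\cdot/N)g_2\|\le\nu\|\psi\|_\infty\|\chi'\|N^{-1/2}.$$

Dividing $\psi_N$ by $1+o(1)$ shows that $C_s(\nu)\ge c_*$, which proves (i).

(ii) Positivity follows from the definition. Monotonicity and continuity at zero follow from (i). For $\kappa^c(u)=c^{-2}\kappa(u/c)$, we have $b(\kappa^c)=c^{s-1}b(\kappa)$ and $\|D_{c\nu}\kappa^c\|=c^{-3/2}\|D_\nu\kappa\|$. This gives the scaling inequality, and hence continuity elsewhere.

(iii) Restrict $V$ to spectra in $(-1,1)$. Duality in $L^1$ gives $\inf_V\|Q-V\|_1=\int Qg_1$, where $\|g_1\|_\infty\le1$ and $\hat g_1$ vanishes on $(-1,1)$. Convolve $g_1$ with the integrable function whose transform is $\{1-\chi(\omega)\}/(i\omega)^s$. This gives a bounded $\psi$ with the same spectral gap and $\psi^{(s)}=g_1$. Hence $\int\bar\kappa\psi=0$ and $\int Qg_1=\psi'(0)\le F_{s-1}$.

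(iv) Take $\kappa$ from (iii) and $c=\nu\{(1-\delta)(2s+1)\log\nu\}^{-1/2}$. Then

$$\|D_\nu\kappa^c\|\lesssim c^{-3/2}\nu^{(1-\delta)(s+1/2)}=o(c^{s-1}),$$

so $C_s(\nu)\le\{F_{s-1}+\delta+o(1)\}c^{s-1}$.

For the lower bound, let $\nu^2w^2=(1+\delta)(2s+1)\log\nu$ and $\psi(u)=(1-\delta)w^{-s}\mathcal E(wu)\varphi(u/\nu)$. As $\nu w\to\infty$, eventually $\|\psi^{(s)}\|_\infty\le1$. The transform of $\psi$ vanishes for $|\omega|<w-1/\nu$, so

$$\|\psi*\gamma_\nu\|^2\lesssim\nu w^{-2s}\exp\{-(\nu w-1)^2\}\to0 .$$

Thus $C_s(\nu)\ge(1-\delta)F_{s-1}w^{1-s}$. Let $\delta\to0$. ∎

**LEMMA 2.** *Under (C1)–(C3), with high probability,*

$$\|\hat\mu-\mu\|+|\hat\sigma^2-\sigma^2|+\Lambda_k^{-1}\|\hat\phi_k-\phi_k\|\lesssim\ell\rho^{s+1/2},\tag{4}$$

$$\sum_j\operatorname{var}\{f_j(\xi_j)-\check f_j([\xi_j])\}=o(1),\tag{5}$$

*where the variances refer to a new subject. On this event, $\hat\tau_{ik}\le C_0\tau$, with $C_0$ depending only on the constants in (C3). For a regular design and fixed $k$, also $\hat\tau_{ik}/\tau\to1$.*

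*Proof.* Linear interpolation of $y\in H^2$ has $L^2$ error $O(m^{-2}\|y''\|)$ on the main grid and $O(\ell^2m^{-2}\|y''\|)$ on the reserved grid. The $B_{ij}$ are bounded, and their supports have length $O(1/m)$ and bounded overlap. Consequently $E\|\hat X_i\|^4\lesssim1$ and

$$m\sum_j\langle B_{ij},y\rangle^2\lesssim\|y\|^2.$$

For a regular design and continuous $y$, the left side tends to $\|y\|^2$, because all but a fraction $O(1/\ell)$ of the $B_{ij}$ are the standard hat functions. Given (4), these facts prove both claims about $\hat\tau_{ik}$.

The estimators $\hat\mu$, $\hat\sigma^2$ and $\hat G$ have discretization errors $O(m^{-2})$. By the fourth moment bounds, their sampling errors are $O_p(n_0^{-1/2})$. Also, $n^{-1/2}+m^{-2}\le2\rho^{s+1/2}$. An eigenfunction error is at most a constant times the operator norm error divided by the adjacent eigenvalue gap (Bosq, 2000, Lemma 4.3). This proves (4).

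For $j\le\min(J,K)$, use (4) and $E\langle\check X_i-X_i,\phi_j\rangle^2=\tilde O(1/m)$. They show that the pilot average of $(\check\xi_{ij}-[\xi_{ij}])^2$ is $\tilde O(\rho^2)$ with high probability. On the clipping interval, members of $\mathcal F_j$ have Lipschitz constants $O(J^{s-1})$. Replacing $\check\xi_{ij}$ by $[\xi_{ij}]$ therefore changes the square root of the pilot criterion by $o(1)$, uniformly over the candidate functions.

The candidate additive functions have a uniform $1/J$-net of cardinality $\exp\{O(J^{s+3})\}=n^{o(1)}$. They have the common envelope $C(1+\|X-\mu\|)^s$, whose fourth moment is finite. Chebyshev's inequality on the net shows that the criterion converges uniformly to its population version. By independence, that version is $\sigma_e^2$ plus the sum in (5), evaluated at the candidate. At the candidate $f_j$, $j\le\min(J,K)$, this sum tends to zero uniformly over $\mathcal F$. The minimizing property gives (5). ∎

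For the upper bounds, we now condition on a pilot sample satisfying Lemma 2 and usually drop $i$ and $k$. Write $Y^*=Y_{ik}$, and let $\Pi$ denote interpolation on the main grid. Then

$$\hat\xi=a\xi+W+\eta,\qquad Y^*=f(\xi)+Z+\zeta,\tag{6}$$

where

$$a=\langle\Pi\phi_k,\hat\phi_k\rangle,\quad W=\langle\Pi(X-\xi\phi_k)-\hat\mu,\hat\phi_k\rangle,\quad \eta=\sum_jw_j\varepsilon_j,\quad w_j=\langle B_j,\hat\phi_k\rangle .$$

Here $Z$ is the value of $Y^*$ when $X$ is replaced by $X-\xi\phi_k$ and all errors are unchanged, and $\zeta$ is the resulting change in the pilot correction. The score $\xi$ is independent of $(W,Z,\eta)$. Because the correction uses only reserved measurements, $\eta$ is independent of $(\xi,W,Z,\zeta)$.

Jensen's inequality gives $E\|X-\xi\phi_k\|_{H^2}^2\le E\|X\|_{H^2}^2$. For $j\ne k$, $|\langle\phi_k,\hat\phi_j\rangle|\le\|\phi_k-\hat\phi_k\|$. Hence

$$|a-1|+(EW^2)^{1/2}=\tilde O(\Lambda\rho^{s+1/2}),\qquad|\zeta|\le\tilde O(\Lambda\rho^{s+1/2})|\xi|.\tag{7}$$

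In mean square, $Z$ differs by $o(1)$ from $a_0+e+\sum_{j\ne k}\{f_j(\xi_j)-\check f_j([\xi_j])\}$. If $\mu_Z$ is the average of $EZ$ over $i>n_0$, then (5) gives

$$EZ^2\lesssim1,\qquad EZ^4=\tilde O(1),\qquad E(Z-\mu_Z)^2\to\sigma_e^2 .\tag{8}$$

**LEMMA 3.** *For a fixed kernel $\kappa$ and $h\ge\rho/\ell$,*

$$E\{\kappa^*(z)Y^*\}=\int\kappa(u)\{f(z+hu)+EZ\}p(z+hu)du+\tilde O(\Lambda^2\rho^{s+1/2}).$$

*The same holds with both $Y^*$ and $f+EZ$ replaced by one.*

*Proof.* Put $\kappa_h=h^{-1}\kappa(\cdot/h)$. Averaging over $\eta$ turns $\kappa^*(z)$ into $\tilde\kappa(a\xi+W-z)$. The transform of $\tilde\kappa$ is $\hat\kappa(h\omega)\Psi(\omega)$, where $\Psi(\omega)=\exp(\hat\tau^2\omega^2/2)Ee^{i\omega\eta}$.

We have $\sum_jw_j^2\lesssim\rho^2$ and

$$\max_j|w_j|\lesssim m^{-1}\|\phi_k\|_\infty+m^{-1/2}\|\hat\phi_k-\phi_k\|\lesssim\Lambda^{1/2}\rho^2 .$$

Only frequencies $|\omega|\lesssim\ell/\rho$ occur, and for these $\max_j|\omega w_j|\to0$. Expanding the logarithm of the characteristic function gives

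$$|\Psi(\omega)-1|\lesssim|\hat\sigma^2-\sigma^2|\rho^2\omega^2+\Lambda^{1/2}\rho^4|\omega|^3=\tilde O(\rho^{s+1/2}+\Lambda^{1/2}\rho^{s+1}|\omega|^s).$$

In particular, $\|\tilde\kappa-\kappa_h\|_\infty=\tilde O(\Lambda^{1/2})$. By (3), $E|\xi\tilde\kappa(a\xi+W-z)|=\tilde O(\Lambda)$, so the contribution of $\zeta$ is within the stated error.

The remaining expectation is $\int\tilde\kappa(v-z)g(v)dv$, where

$$g(v)=E\big[a^{-1}\{(f+Z)p\}\{(v-W)/a\}\big].$$

By (C2) and (8), $\|g\|_{H^s}\lesssim\Lambda$. The Cauchy–Schwarz inequality shows that replacing $\tilde\kappa$ by $\kappa_h$ costs at most

$$C\int_{|\omega|\lesssim\ell/\rho}|\Psi-1|\,|\hat g|=\tilde O(\Lambda^{3/2}\rho^{s+1/2}).$$

Finally, (3), (7) and (8) give

$$\|g-(f+EZ)p\|_\infty\lesssim\Lambda E\{(1+|Z|)(|a-1|+|W|)\}=\tilde O(\Lambda^2\rho^{s+1/2}).$$

For the second assertion, take $f=\zeta=0$ and $Z=1$. ∎

Only finitely many kernels will be used. If those for component $k$ have spectra in $[-\omega_k,\omega_k]$, put $\Gamma=\max_i\exp\{\omega_k^2\hat\tau_{ik}^2/(2h^2)\}$. We call the tuning admissible if, for large $n$,

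$$\Lambda^2\rho/\ell\le h\le\Lambda^2\rho\ell,\qquad\Gamma(nh)^{-1/2}=\tilde O(\rho^s).$$

Let $\beta_0=f(z)+\mu_Z$ and $\beta_l=h^lf^{(l)}(z)/l!$ for $0<l<s$. Define

$$V(z)=\frac{T-S\beta-E(T-S\beta)}{hp(z)},\qquad B(z)=h^{-1}\int\kappa_1(u)f(z+hu)du-f'(z),$$

so that $|B(z)|\le L_kh^{s-1}b(\kappa_1)$.

**LEMMA 4.** *For admissible tuning, $E|V(z)|^2\lesssim\Lambda^3\Gamma^2/(nh^3)$. With high probability, simultaneously in $k\le K$ and $z\in I_k^+$,*

$$|V(z)|\lesssim\Lambda^{3/2}\Gamma d^{s+1/2}h^{-3/2},$$

$$\hat f'(z)-f'(z)=B(z)+V_1(z)+o\{L_kh^{s-1}+|V(z)|\}+\tilde O(\Lambda\rho^{s-1/2}).\tag{9}$$

*If $k$ is fixed and $\hat\tau_{ik}/h\to\nu<\infty$, then*

$$hE[\{\kappa_1^*(z)\}^2(Y^*-\beta_0)^2]=\sigma_e^2p(z)\|D_\nu\kappa_1\|^2+o(1).\tag{10}$$

*Proof.* Let $\kappa$ be one of the $u^l\kappa_j$ or their derivatives. The $L^2$ norm, supremum norm and Lipschitz constant of $D_{\hat\tau/h}\kappa$ are $O(\Gamma)$. Integrate first over $\xi$ in (6), and use (3) and (8), to obtain

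$$E[\{\kappa^*(z)\}^2\{1+(Y^*)^2\}]\lesssim\Lambda\Gamma^2/h .$$

This proves the variance bound.

With high probability, $\max_{i>n_0}|Y_i|\le n^{1/3}$. Also $|Y^*|\le|Y|+\tilde O(1)$. Multiplying each summand by $1(|Y_i|\le n^{1/3})$ changes its mean by $O\{\Gamma/(nh)\}$ and bounds it by $O(\Gamma n^{1/3}/h)$. Since $h\ge n^{-1/5}/\ell$,

$$n^{1/3}\{\ell/(nh)\}^{1/2}\to0.\tag{11}$$

Bernstein's inequality on a grid of spacing $n^{-2}$, together with the Lipschitz bound, now shows that all centred averages are $O[\Gamma\{\Lambda\ell/(nh)\}^{1/2}]$, uniformly and with high probability. This gives the bound on $V$.

By Lemma 3 and (3), $S/p(z)=I+\tilde O(\Lambda^4\rho)=I+o(1)$. Moreover,

$$E(T-S\beta)_j=\int\kappa_j(u)\Big\{f(z+hu)-\sum_{l<s}\frac{f^{(l)}(z)(hu)^l}{l!}\Big\}p(z+hu)du+\tilde O(\Lambda^2\rho^{s+1/2}).$$

Replacing $p(z+hu)$ by $p(z)$ costs $O(L_k\Lambda h^{s+1})$, and $\Lambda^2h\to0$. Substitution into $h(\hat f'-f')=\{S^{-1}(T-S\beta)\}_1$ proves (9).

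In (10), the term $\zeta$ is negligible by (7). Without it, the left side equals

$$a^{-1}E\int(D_{\hat\tau/h}\kappa_1)^2(u)\,\Phi\{(z+hu-W-\eta)/a\}du,$$

where $\Phi(v)=\{f(v)-f(z)+Z-\mu_Z\}^2p(v)$. By (3), $\Phi$ has Lipschitz constant $O(1+Z^2)$. By (7), (8) and $E\eta^2\lesssim\rho^2$, replacing its argument by $z$ costs $o(1)$. Then (8) gives (10). ∎

### A3. Proof of Theorem 1

Lemma 1 gives $R_n\ge r_{n1}\gtrsim\bar h^{s-1}$. Under (C4), it also gives

$$r_{nk}/r_{n1}\le(L_k/L_1)\max(1,h_k^*/h_1^*)^{s-1}\lesssim\Lambda_k^{-4}.\tag{12}$$

*Upper bounds.* For $x\in\mathcal X$, put $z_k=\langle x-\hat\mu,\hat\phi_k\rangle$. By (4), $z_k\in I_k^+$. Since $K\le\Lambda_K\le\rho^{-1/5}$, it also follows that, uniformly in $x$,

$$\Big\|\hat g(x)-\nabla\Omega(x)-\sum_{k\le K}\{\hat f_k'(z_k)-f_k'(z_k)\}\hat\phi_k\Big\|\lesssim\Big(\sum_{k>K}L_k^2\Big)^{1/2}+\tilde O(\rho^s).\tag{13}$$

The right side tends to zero. Under (C4), $\sum_{k>K}L_k^2\lesssim\rho^{(8s-2)/5}\sum_kk^{-2}$, so it is $\tilde O(\rho^{s-4/5})$. The root sum of squares of the last terms in (9) is also $\tilde O(\rho^{s-4/5})$. Since $\rho\ell^{-1/2}\lesssim\bar h\lesssim\rho\ell^{1/5}$, these remainders are $o(R_n)$, and we omit them below.

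With the default tuning, $\Gamma\le(e+\nu_n)^{1/2}$, and hence $\Gamma(d/\bar h)^{s+1/2}\lesssim1$. The tuning is admissible, and Lemma 4 bounds the error in component $k$ by

$$C(L_kh_k^{s-1}+\Lambda_k^{-3/2}\bar h^{s-1}).\tag{14}$$

The $\hat\phi_k$ are orthonormal and $\max_{k\le K}h_k\to0$, which proves (a).

Under (C4), the squares of (14) sum over $k>k_0$ to at most $C\bar h^{2s-2}\sum_{k>k_0}k^{-3}$, with $C$ independent of $k_0$. This is an arbitrarily small fraction of $R_n^2$ when $k_0$ is large. To prove (b), it remains to bound each fixed component by $\{1+O(\delta)\}r_{nk}$ for arbitrarily small $\delta$.

Suppose first that $\tau/h_k^*\to\nu<\infty$. Take $h=h_k^*$, and use Lemma 1 to choose $\kappa_1$ with $b(\kappa_1)+\|D_\nu\kappa_1\|\le(1+\delta)C_s(\nu)$. Then $\Gamma$ is bounded and the tuning is admissible. In $V_1$, the terms containing $\beta_l=O(h)$, $l\ge1$, are negligible.

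Apply Bernstein's inequality to the remaining term on a grid of spacing $h/\ell$, which has $n^{1/(2s+1)+o(1)}$ points. By (10) and (11), with high probability, at all grid points,

$$|V_1(z)|\le(1+\delta)\|D_\nu\kappa_1\|\Big\{\frac{2\sigma_e^2\ell}{(2s+1)nq_kh^3}\Big\}^{1/2}=(1+\delta)L_kh^{s-1}\|D_\nu\kappa_1\|.$$

We have $\partial_z\kappa^*=-h^{-1}(\kappa')^*$. The uniform bound in the proof of Lemma 4 therefore makes the oscillation between grid points $O(h^{s-1}/\ell)$. Adding the bound on $B$ gives $\{1+O(\delta)\}r_{nk}$.

If $\nu_n\to\infty$, take $\kappa_1$ from Lemma 1(iii), keep the other default kernels, and set

$$h=\tau\{(1-\delta)(2s+1)\log\nu_n\}^{-1/2}.$$

Then $\Gamma\le\nu_n^{\{1-\delta+o(1)\}(s+1/2)}$, so $\Gamma(d/h)^{s+1/2}\to0$. The tuning is admissible, and $\sup_z|V(z)|=o(h^{s-1})$. The error is at most $\{F_{s-1}+\delta+o(1)\}L_kh^{s-1}$, which is $\{1+O(\delta)\}r_{nk}$ by Lemma 1(iv). This proves (b).

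*Lower bound: reduction to one cell.* We use bumps with independent signs, as in Korostelev (1993). Fix $k$ and $0<\delta<1/5$. Choose a subinterval of $I_k$, bounded away from zero, on which $p_k\le(1+\delta)q_k$. Place in it $M\asymp1/\Delta$ disjoint cells of width $\Delta=n^\iota\max(d,\tau)$ and centres $z_l$, where $\iota>0$ is small. Put

$$f_k(v)=\sum_{l=1}^M\theta_{kl}\psi_{nk}(v-z_l),$$

with independent uniform signs $\theta_{kl}$. We shall construct $\psi_{nk}$, supported in $[-\Delta/8,\Delta/8]$, with

$$\|\psi_{nk}^{(s)}\|_\infty\le L_k,\qquad \psi_{nk}'(0)\ge(1-5\delta)r_{nk},\tag{15}$$

such that every estimator recovers the vector $\theta_k$ with probability $o(1)$.

Reveal the law of $X$, the intercept, all other component functions and scores, and the cell, if any, containing each $\xi_{ik}$. By Gaussian sufficiency, the remaining information consists of the pairs

$$(u_i,y_i)=\big(\xi_{ik}+\eta_i,\ \{f_k(\xi_{ik})+e_i\}/\sigma_e\big),\qquad\eta_i\sim N(0,\tau_k^2).$$

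For a regular design, $\tau_k^2=\sigma^2/\sum_j\phi_k(j/m)^2\sim\tau^2$. If $\nu_n\to0$, reveal $\xi_{ik}$ as well and take $\tau_k=0$.

For cell $l$, put $F=\psi_{nk}(\cdot-z_l)/\sigma_e$ and

$$P_\pm(u,y)=\int_{\rm cell}p_k(v)\gamma_{\tau_k}(u-v)\gamma_1\{y\mp F(v)\}dv,\qquad H_l=\iint(P_+^{1/2}-P_-^{1/2})^2 .$$

We claim that it suffices to have

$$(1+\delta)n\max_lH_l\le2(1-\delta)\log M .\tag{16}$$

Let $\pi_l\asymp\Delta$ be the probability of the cell, $N$ its count, and $H=H_l/\pi_l$. With probability tending to one, $N\le(1+\delta)n\pi_l$ for every cell. Under (16), $H\to0$.

Under the density proportional to $(P_+P_-)^{1/2}$, the variable $\log(P_+/P_-)$ has mean zero, by the symmetry $y\mapsto-y$. Its second moment is at most $4H/(1-H/2)$, because $(ab)^{1/2}\log^2(a/b)\le4(a^{1/2}-b^{1/2})^2$. Now use $\min(a,b)=(ab)^{1/2}\exp\{-|\log(a/b)|/2\}$ and Jensen's inequality. The Bayes error for $\theta_{kl}$ is at least

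$$\tfrac12(1-H/2)^N\exp\{-(2NH)^{1/2}\}\ge M^{-1+\delta/2}$$

for large $n$. Given the cell memberships, the $M$ testing problems are independent. The probability of recovering all signs is thus at most $(1-M^{-1+\delta/2})^M+o(1)\to0$, which proves the claim.

*Lower bound: the Hellinger distance.* Let $P_0(u)=\int_{\rm cell}p_k(v)\gamma_{\tau_k}(u-v)dv$. The Cauchy–Schwarz inequality gives

$$(P_+^{1/2}+P_-^{1/2})^2\ge4(P_+P_-)^{1/2}\ge4\gamma_1(y)P_0(u)\exp(-\|F\|_\infty^2/2).$$

Expand $\gamma_1(y-F)=\gamma_1(y)\sum_j\mathrm{He}_j(y)F^j/j!$ in Hermite polynomials. Their orthogonality yields

$$H_l\le\exp(\|F\|_\infty^2/2)\sum_{j\ {\rm odd}}\frac{A_j}{j!},\qquad A_j=\int\frac{\{(F^jp_k)*\gamma_{\tau_k}\}^2}{P_0}.\tag{17}$$

The integrand of $A_j$ is at most $(F^{2j}p_k)*\gamma_{\tau_k}$. Hence $A_j\le\int F^{2j}p_k$, and the region $|u-z_l|>\Delta/4$ contributes less than any power of $1/n$. On the complementary region, $P_0=\{1+o(1)\}p_k(z_l)$.

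Suppose that $\tau/h_k^*\to\nu<\infty$. Choose $\psi$ in the definition of $C_s(\nu)$ with $\psi'(0)\ge(1-\delta)C_s(\nu)$, and set

$$\psi_{nk}(v)=(1-3\delta)L_k(h_k^*)^s\psi(v/h_k^*).$$

Then (15) holds for large $n$. The terms $j\ge3$ in (17) sum to $o(1/n)$. Since $p_k$ is Lipschitz,

$$nA_1\le np_k(z_l)\|F*\gamma_{\tau_k}\|^2+o(\ell)\le\{(1+\delta)(1-3\delta)^2+o(1)\}\frac{2\ell}{2s+1}.$$

Also, $(1+\delta)^2(1-3\delta)^2\le1-2\delta$ and $\log M=\{(2s+1)^{-1}-\iota+o(1)\}\ell$. Thus (16) holds for small $\iota$.

If $\nu_n\to\infty$, let $\tau^2w^2=(1+\delta)(2s+1)\log\nu_n$ and

$$\psi_{nk}(v)=(1-\delta)L_kw^{-s}\mathcal E(wv)\varphi(v/\tau)\chi(v/\Delta).\tag{18}$$

As $\tau w\to\infty$, Lemma 1(iv) gives (15). Since $\|F\|_\infty\lesssim n^{-\alpha}$, the terms in (17) beyond a fixed index sum to $o(1/n)$.

For the other terms, use the Gaussian form of $p_k$. With $c=\lambda_k/(\lambda_k+\tau_k^2)\to1$,

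$$\{(F^jp_k)*\gamma_{\tau_k}\}(u)=(p_k*\gamma_{\tau_k})(u)\,(F^j*\gamma_{c^{1/2}\tau_k})(cu).$$

Removing $\chi$ changes $F^j$ in $L^2$ by less than any power of $1/n$. After its removal, the transform of $F^j$ vanishes for $|\omega|<w-j/\tau$, because $j$ is odd. Plancherel's identity therefore gives

$$nH_l\lesssim n\tau^{2s+1}\exp[-\{1-o(1)\}\tau^2w^2]+o(1).\tag{19}$$

Since $n\tau^{2s+1}=\ell\nu_n^{2s+1}$, this is $o(\ell)$. For $\iota<\alpha/2$, we have $\log M\gtrsim\ell$, and (16) follows.

*Lower bound: combining the components.* Use these priors independently for $k\le k_0$, and set the other components to zero. Put $R'=\{\sum_{k\le k_0}\psi_{nk}'(0)^2\}^{1/2}$.

Suppose that $\theta_k\ne\theta_k'$ for every $k\le k_0$. Choose $x\in\mathcal X$ whose $k$th score is the centre of a cell where the signs differ, for each such $k$. At this $x$, the two gradients are at distance $2R'$. No field can then have loss below $R'$ for both $\theta$ and $\theta'$.

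Let $\theta'$ be drawn from the posterior, independently of $\theta$ given the data. For any estimator $\tilde g$, Jensen's inequality gives

$$\operatorname{pr}\{\mathcal L_\theta(\tilde g)<R'\}^2\le\operatorname{pr}\{\mathcal L_\theta(\tilde g)<R',\ \mathcal L_{\theta'}(\tilde g)<R'\}\le\sum_{k\le k_0}\operatorname{pr}(\theta_k'=\theta_k).$$

The right side tends to zero, because $\theta_k'$ is a randomized estimator of $\theta_k$. By (12) and (15), $\liminf R'/R_n$ is arbitrarily close to one for large $k_0$ and small $\delta$. This proves (c). ∎

### A4. Proof of Theorem 2

(a) Here $\rho\asymp n^{-1/7}$ and $\Gamma\lesssim1$, so the tuning is admissible. The remainder in (13) and the combined last terms of (9) are $\tilde O(\rho^{11/5})=o(n^{-2/7})$. The points $z_k$ depend only on the pilot sample, and $z_k\to\xi_{xk}$. Lemma 4 gives

$$n^{4/7}\sum_{k_0<k\le K}\{L_k^2h_k^4+E|V(z_k)|^2\}\lesssim\sum_{k>k_0}(L_k^2\Lambda_k^8+\Lambda_k^{-3}).$$

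The right side tends to zero as $k_0\to\infty$, and it also bounds $\sum_{k>k_0}EN_k^2$ up to a constant. Since $\hat\phi_k\to\phi_k$, it suffices to prove joint convergence of finitely many coordinates.

Taylor's formula and dominated convergence give $n^{2/7}B(z_k)\to EN_k$. Up to a negligible term, $(nh_k^3)^{1/2}p_k(z_k)V_1(z_k)$ is the centred sum over $i>n_0$ of

$$n^{-1/2}G_{ik},\qquad G_{ik}=h_k^{1/2}(\kappa_1)_{ik}^*(z_k)(Y_{ik}-\beta_0)\,1(|Y_i|\le n^{1/3}).$$

The truncation changes the second moment of $G_{ik}$ by $O(h_k^{-1}n^{-2/3})=o(1)$. Also $EG_{ik}\to0$, so (10) gives its limiting variance.

For fixed $k\ne k'$, the pair $(\hat\xi_k,\hat\xi_{k'})$ is a linear transform of $(\xi_k,\xi_{k'})$ plus an independent vector, and the transform tends to the identity. Integrating first over these two scores and using (3) gives

$$E|G_{ik}G_{ik'}|=\tilde O\{(h_kh_{k'})^{1/2}\}\to0.$$

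Finally, $n^{-1/2}\max_i|G_{ik}|\to0$ by (11). The multivariate Lindeberg theorem gives the independent limits $N_k$. All bounds are uniform over pilot samples satisfying Lemma 2, so the convergence is also unconditional. Taking $z_k=\xi_{xk}$ proves the componentwise statement.

(b) Put $\tilde\nu_n=\tau n^{1/7}\to\infty$, $\Delta=n^\iota\tau$ and $\tau^2w^2=8\log\tilde\nu_n$. Consider $f_1=\pm\psi_{n1}(\cdot-\xi_{x1})$, with $\psi_{n1}$ as in (18), and set all other components to zero. Both alternatives lie in $\mathcal F$ for large $n$. This includes the case $\xi_{x1}=0$, since $\psi_{n1}(0)=0$ and its first two derivatives tend to zero.

The derivation of (19) applies to this single cell and gives $nH_1\lesssim\tilde\nu_n^{-1+o(1)}+o(1)\to0$. The two laws of the data therefore merge in total variation. Their gradients at $x$ are at a distance of order

$$w^{-2}=n^{-2/7}\,\frac{\tilde\nu_n^2}{8\log\tilde\nu_n},$$

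which eventually exceeds $2Cn^{-2/7}$. The two-point testing bound completes the proof. ∎

## REFERENCES

BERTIN, K. (2004a). Minimax exact constant in sup-norm for nonparametric regression with random design. *Journal of Statistical Planning and Inference* **123**, 225–242.

BERTIN, K. (2004b). *Estimation asymptotiquement exacte en norme sup de fonctions multidimensionnelles*. Doctoral thesis, Université Paris 6.

BOSQ, D. (2000). *Linear Processes in Function Spaces*. New York: Springer.

DELAIGLE, A. (2008). An alternative view of the deconvolution problem. *Statistica Sinica* **18**, 1025–1045.

DELAIGLE, A., FAN, J. & CARROLL, R. J. (2009). A design-adaptive local polynomial estimator for the errors-in-variables problem. *Journal of the American Statistical Association* **104**, 348–359.

DONOHO, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probability Theory and Related Fields* **99**, 145–170.

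FAN, J. (1992). Deconvolution with supersmooth distributions. *Canadian Journal of Statistics* **20**, 155–169.

FAN, J. & TRUONG, Y. K. (1993). Nonparametric regression with errors in variables. *The Annals of Statistics* **21**, 1900–1925.

FERRATY, F. & NAGY, S. (2022). Scalar-on-function local linear regression and beyond. *Biometrika* **109**, 439–455.

GAÏFFAS, S. (2007). Sharp estimation in sup norm with random design. *Statistics & Probability Letters* **77**, 782–794.

GASSER, T., SROKA, L. & JENNEN-STEINMETZ, C. (1986). Residual variance and residual pattern in nonlinear regression. *Biometrika* **73**, 625–633.

HALL, P., MÜLLER, H.-G. & YAO, F. (2009). Estimation of functional derivatives. *The Annals of Statistics* **37**, 3307–3329.

HAN, K., MÜLLER, H.-G. & PARK, B. U. (2018). Smooth backfitting for additive modeling with small errors-in-variables, with an application to additive functional regression for multiple predictor functions. *Bernoulli* **24**, 1233–1265.

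HAN, K. & PARK, B. U. (2018). Smooth backfitting for errors-in-variables additive models. *The Annals of Statistics* **46**, 2216–2250.

HÖRMANDER, L. (1954). A new proof and a generalization of an inequality of Bohr. *Mathematica Scandinavica* **2**, 33–45.

HOROWITZ, J. L. & MAMMEN, E. (2004). Nonparametric estimation of an additive model with a link function. *The Annals of Statistics* **32**, 2412–2443.

JEON, J. M. & VAN BEVER, G. (2022). Additive regression with general imperfect variables. arXiv:2212.05745.

KOROSTELEV, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory of Probability and its Applications* **38**, 737–743.

LINTON, O. B. (1997). Efficient estimation of additive nonparametric regression models. *Biometrika* **84**, 469–473.

MÜLLER, H.-G. & YAO, F. (2008). Functional additive models. *Journal of the American Statistical Association* **103**, 1534–1544.

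MÜLLER, H.-G. & YAO, F. (2010). Additive modelling of functional gradients. *Biometrika* **97**, 791–805.

YAN, S. & YAO, F. (2026a). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

YAN, S. & YAO, F. (2026b). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

ZHU, H., YAO, F. & ZHANG, H. H. (2014). Structured functional additive regression in reproducing kernel Hilbert spaces. *Journal of the Royal Statistical Society: Series B* **76**, 581–603.
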